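# On the number of components in a principal component functional depth: a minimax approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal component functional depth (PCD) of Armaut, Diel and Laloë multiplies a multivariate depth of the first $J$ scores by a penalty on the residual. We ask how large $J$ can be if this depth is to be estimated uniformly from $n$ Gaussian curves. We work with a class of affine invariant depths which contains the Mahalanobis, halfspace and projection depths. We first determine the minimax risk of the PCD, up to constants, for all $J\le\sqrt n$ and all positive spectra with $\lambda_J>\lambda_{J+1}$. For Brownian motion, the sample PCD is uniformly consistent if and only if $J=o(n^{1/4})$. We then allow arbitrary penalties and prove a dichotomy: the dependence on the eigengap can be removed if and only if the multivariate depth of a normal law is a Gaussian function. For the three classical depths and the Brownian spectrum, every penalty and every estimator require $J=o(n^{1/2})$, and this is sharp up to a logarithm. In the Gaussian case, an explicit penalty allows all $J=o(n)$, which is optimal.

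*Key words and phrases.* Functional depth; principal components; minimax lower bound; eigengap.

## Introduction

A functional depth ranks curves from the centre of a distribution outwards; see [3] for the usual axioms. One way to build such a ranking is to apply a multivariate depth to principal component scores, as in Mosler and Polyakova [11]. Armaut, Diel and Laloë [1] add a penalty, with exponent $\beta$, on the part of the curve that the first $J$ components leave out. For fixed $J$, they prove that the resulting PCD is estimated uniformly at rate $n^{-(\frac{\beta}{1+2\beta}\wedge\frac pJ)+\epsilon}$. They assume $\lambda_J>\lambda_{J+1}$, a moment condition, and a multivariate depth with polynomial decay and $p$-Wasserstein regularity.

The constant in this result depends in an unspecified way on $J$ and on the spectrum. Yet $J$ is the main tuning parameter of the method, and it must grow if the explained variance is to approach one. We determine this dependence for Gaussian data, and we show how much of it can be removed by changing the penalty.

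Principal components of growing index have been studied extensively. Under polynomial decay, the $J$-th eigenfunction has error of order $J/\sqrt n$ [5, 15]. Relative perturbation bounds are developed in [6, 14], and minimax rates for discretely observed curves are obtained in [17]. These results do not settle the question for a depth. On the one hand, the PCD amplifies errors in the principal subspace, and breaks down long before that subspace does. On the other hand, a depth could conceivably be estimated without recovering the subspace at all. We show that this can happen in only one case. Dimension-free uniform rates are known for other depths, such as the $h$-depth [16] and the spatial depth [4], but these involve no estimated subspace.

The lower bounds rest on a symmetry. A penalized depth of a Gaussian law is unchanged when the scores change sign. If two laws with different principal subspaces have close depths, then each depth is almost invariant under two reflections, and hence under a rotation. But the depth is a product, and a rotation invariant product is Gaussian. This last step is the classical argument of Herschel and Maxwell [10].

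Section 1 sets out the framework. Section 2 treats, in turn, the original penalty, arbitrary penalties, and the Gaussian exception. Section 3 specializes the results to the usual spectra, and Section 4 lists what is left open. The main proofs are in Appendix A, and the assumptions are verified for classical depths in Appendix B.

## 1. Preliminary: penalized depths and their risk

Let $P$ be a law on $H=\mathbb L^2[0,1]$ with mean $m$ and covariance operator $K$. Denote by $\lambda_1\ge\lambda_2\ge\dots$ its eigenvalues, by $(e_j)$ an eigenbasis, and by $T=\sum_j\lambda_j$ the total variance. Let $\Pi$ be the projector onto $L=\mathrm{Span}(e_1,\dots,e_J)$, and put $\Pi^\perp=\mathrm{Id}-\Pi$ and $\mathbf x^{(J)}=(\langle x-m,e_j\rangle)_{j\le J}$.

**Definition 1.1.** A *penalty* $G$ is any family of maps $G_P:L^\perp\to[0,1]$ with $G_P(0)=1$. Given a $J$-variate depth $D_J$, and a law with $\lambda_J>\lambda_{J+1}$, we set
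$$\mathrm{PCD}^J_G(x,P)=D_J\big(\mathbf x^{(J)},P_{\mathbf X^{(J)}}\big)\,G_P\big(\Pi^\perp(x-m)\big).$$

No regularity is imposed on $G$, which may depend on $P$, $J$ and $n$ in any way. The depth of [1] corresponds to
$$G^{\rm tr}_P(v)=\big(1+(\|v\|^2/T)^\beta\big)^{-1},\qquad\beta>0.$$
We write $\bar\beta=\beta\wedge\frac12$.

Let $\gamma_J=N(0,\mathrm{Id}_J)$, and let $\gamma_{J,n}$ be the empirical measure of an $n$-sample from it. We use two assumptions on the sequence $(D_J)$.

- **(H1)** Each $D_J$ is affine invariant, takes values in $[0,1]$, and satisfies $D_J(z,\gamma_J)=\phi(\|z\|)$. The *profile* $\phi$ does not depend on $J$. It is nonincreasing and $C^1$ on $[0,\infty)$, with $\phi(0)>0$, $\phi(\infty)=0$ and $|\phi'(r)|\le A(1+r)^{-2}$.
- **(H2)** For $n>J$, $\ \mathbb E\sup_z|D_J(z,\gamma_{J,n})-\phi(\|z\|)|\le A\sqrt{J/n}$.

The profile is called *Gaussian* if $\phi(r)=\phi(0)e^{-br^2}$ for some $b>0$. The Mahalanobis, halfspace and projection depths satisfy both assumptions, with non-Gaussian profiles. So does $D^{\exp}=\exp(-d^2/2)$, where $d$ is the Mahalanobis distance, but its profile is Gaussian.

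Fix a positive, nonincreasing, summable sequence $\lambda$. Let $\mathcal G_J(\lambda)$ be the set of Gaussian laws, with any mean and an injective covariance, whose eigenvalues satisfy
$$\lambda_j\le\lambda_j(P)\le2\lambda_j\quad(j\le J),\qquad\lambda_k/2\le\lambda_k(P)\le\lambda_k\quad(k>J).$$
The minimax risk based on an i.i.d. sample $X_1,\dots,X_n$ is
$$\mathcal R_n(G)=\inf_{\hat F}\ \sup_{P\in\mathcal G_J(\lambda)}\mathbb E\sup_{x\in H}\big|\hat F(x)-\mathrm{PCD}^J_G(x,P)\big|,$$
with outer expectations if needed. The *sample depth* is $\mathrm{PCD}^J_G(\cdot,P_n)$, where $P_n$ is the empirical measure, as in [1]. It is almost surely well defined for $n>J$, and we set it to $0$ otherwise.

The spectrum enters through three quantities:
$$S_J=\sum_{j\le J}\frac{\lambda_{J+1}}{(\lambda_j-\lambda_{J+1})^2}+\sum_{k>J}\frac{\lambda_k}{(\lambda_J-\lambda_k)^2},\qquad N_J=J+\sum_{k>J}\frac{\lambda_k}{\lambda_J},$$
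$$\rho_J=\sum_{j\le J}\frac{\lambda_j}{\lambda_j-\lambda_{J+1}}+\sum_{k>J}\frac{\lambda_k}{\lambda_J-\lambda_k}.$$
Here $N_J$ is an effective dimension, which involves no gap, and $\rho_J$ is a relative rank in the sense of [6]. The Cauchy–Schwarz inequality gives $\rho_J-J\le(N_J\lambda_JS_J)^{1/2}$, and so
$$N_J\le\rho_J\le J+\sqrt{TS_J},\qquad N_J\le J+\lambda_JS_J,\qquad\rho_J\le2(J+\lambda_JS_J).\tag{1.1}$$

Outside Section 3, the constants $c,C>0$ and those implicit in $\asymp$ depend only on $\phi$, $A$ and $\beta$.

## 2. Lower bounds and matching rates

### 2.1. The original penalty

**Theorem 2.1.** *Assume (H1) and $\lambda_J>\lambda_{J+1}$. For all $n$ and $J$,*
$$\mathcal R_n(G^{\rm tr})\ge c\min\Big\{1,\ \sqrt{J/n}+(TS_J/n)^{\bar\beta}\Big\}.$$
*If moreover (H2) holds and $J\le\sqrt n$, the sample depth attains this bound, up to a constant, uniformly over $\mathcal G_J(\lambda)$.*

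In this range, no estimator improves on that of [1] by more than a constant factor. For fixed $J$ the rate is $n^{-\bar\beta}$. This is faster than the uniform rate of [1, Theorem 2.7], which however also covers non-Gaussian laws.

### 2.2. Arbitrary penalties

The factor $T$ appears because the residual is measured on the scale $\sqrt T$, while the last score is measured on the scale $\sqrt{\lambda_J}$. This suggests the penalty
$$G^{\rm cut}_P(v)=\big(1+\|v\|^2/\lambda_J(P)\big)^{-1}.$$
The next theorem shows that this change replaces $T$ by $\lambda_J$, and that no penalty does better.

**Theorem 2.2.** *Assume (H1) with a non-Gaussian profile, and $\lambda_J>\lambda_{J+1}$. For all $n$ and $J$, and for every penalty $G$,*
$$\mathcal R_n(G)\ge c\min\Big\{1,\ \sqrt{(J+\lambda_JS_J)/n}\Big\},$$
*where $c$ does not depend on $G$. If moreover (H2) holds and $\rho_J\le2\sqrt n$, the sample depth with penalty $G^{\rm cut}$ attains this bound up to a constant.*

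### 2.3. The Gaussian exception

Suppose that $\phi(r)=\phi(0)e^{-br^2}$, and let $G^{\rm gau}_P(v)=\exp(-b\|v\|^2/\lambda_J(P))$. For a Gaussian law,
$$\mathrm{PCD}^J_{G^{\rm gau}}(x,P)=\phi\big(\|(K\vee\lambda_J)^{-1/2}(x-m)\|\big),\tag{2.1}$$
where $K\vee\lambda_J$ is obtained by raising to $\lambda_J$ all smaller eigenvalues of $K$. The projector has disappeared, so the formula remains meaningful when $\lambda_J=\lambda_{J+1}$. Replacing small eigenvalues by a constant is an old device in discriminant analysis [7], and a different regularization of the functional Mahalanobis distance is studied in [2]. What we add is the exact risk of (2.1), and the fact that the Gaussian profile is necessary.

**Theorem 2.3.** *Assume (H1) with a Gaussian profile, and (H2). For all $n$, $J$ and $\lambda$, including the case $\lambda_J=\lambda_{J+1}$,*
$$\mathcal R_n(G^{\rm gau})\asymp\min\big\{1,\sqrt{N_J/n}\big\},$$
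*and the sample depth attains this order. If $\lambda_J>\lambda_{J+1}$, every penalty satisfies $\mathcal R_n(G)\ge c\min\{1,\sqrt{J/n}\}$.*

**Corollary 2.4.** *Assume (H1) and (H2), and fix $J$. Consider all Gaussian laws with injective covariance, $\lambda_J>\lambda_{J+1}$ and $N_J\le J+2$. There exist penalties and estimators whose risk tends to zero uniformly over this class if and only if the profile is Gaussian.*

*Proof.* Sufficiency follows from Theorem 2.3. Conversely, for each $n$, choose $\lambda$ with $N_J\le J+2$ and a positive gap so small that $\lambda_JS_J\ge n$. The class contains $\mathcal G_J(\lambda)$, so Theorem 2.2 bounds the risk below by $c$. ∎

With $D^{\exp}$, formula (2.1) holds for non-Gaussian laws as well. For any $P$ with finite second moment and $\lambda_J>0$, put
$$\mathrm{GD}^J(x,P)=\exp\big(-\tfrac12\|(K\vee\lambda_J)^{-1/2}(x-m)\|^2\big).$$
This depth is distance invariant, continuous, and maximal exactly at $m$. It vanishes at infinity and has ellipsoidal level sets.

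**Proposition 2.5.** *For any two such laws $P$ and $P'$, and with an absolute constant $C$,*
$$\sup_x|\mathrm{GD}^J(x,P')-\mathrm{GD}^J(x,P)|\le C\Big(\frac{\|m'-m\|}{\sqrt{\lambda_J}}+\frac{\|K'-K\|_{\rm HS}}{\lambda_J}\Big).$$
*Hence, for fixed $J$ and without any eigengap, the sample depth is almost surely uniformly consistent. Its uniform error is $O_{\mathbb P}(n^{-1/2})$ if $\mathbb E\|X\|^4<\infty$.*

*Proof.* By Weyl's inequality and fact (F3) below,
$$\|K'\vee\lambda_J'-K\vee\lambda_J\|\le|\lambda'_J-\lambda_J|+\|K'\vee\lambda_J-K\vee\lambda_J\|_{\rm HS}\le2\|K'-K\|_{\rm HS}.$$
Inequality (A.2) gives the bound. The law of large numbers and Chebyshev's inequality in Hilbert spaces give the last two assertions. ∎

## 3. Illustrations

In this section (H1) and (H2) are assumed, and constants may also depend on the sequence $\lambda$.

### 3.1. Polynomial decay

Suppose that $\lambda_j-\lambda_{j+1}\asymp j^{-\alpha-1}$ with $\alpha>1$. Brownian motion corresponds to $\alpha=2$. For indices between $J/2$ and $2J$, we have $|\lambda_i-\lambda_l|\asymp|i-l|\lambda_J/J$. The other indices contribute $O(J)$ to $\lambda_JS_J$ and to $\rho_J$. Therefore
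$$TS_J\asymp J^{\alpha+2},\qquad\lambda_JS_J\asymp J^2,\qquad N_J\asymp J,\qquad\rho_J\asymp J\log(2J).$$
This yields Table 1. Its first row holds for all $J$, because the lower bound is already of order one when $J>\sqrt n$.

| Profile | Penalty | Minimax risk | Consistency for the Brownian spectrum |
|---|---|---|---|
| any | $G^{\rm tr}$ | $\asymp1\wedge(J^{\alpha+2}/n)^{\bar\beta}$ | if and only if $J=o(n^{1/4})$ |
| non-Gaussian | any | $\ge c\,(1\wedge J/\sqrt n)$ | only if $J=o(n^{1/2})$ |
| non-Gaussian | $G^{\rm cut}$ | $\asymp J/\sqrt n$ if $J\log(2J)\le c\sqrt n$ | if $J\log(2J)\le c\sqrt n$ |
| Gaussian | $G^{\rm gau}$ | $\asymp1\wedge\sqrt{J/n}$ | if and only if $J=o(n)$ |

TABLE 1. Risks under polynomial decay.

The first row also describes the estimator of [1] at each individual law.

**Corollary 3.1.** *Let $P$ be a Gaussian law with injective covariance and such a spectrum. For all $n$ and $J$,*
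$$\mathbb E\sup_x\big|\mathrm{PCD}^J_{G^{\rm tr}}(x,P_n)-\mathrm{PCD}^J_{G^{\rm tr}}(x,P)\big|\asymp1\wedge(J^{\alpha+2}/n)^{\bar\beta}.$$

*Proof.* Only the lower bound remains to be shown. Take $m=0$, and rotate $P$ by the angle $\theta=c(1\wedge J/\sqrt n)$ in the plane $(e_J,e_{J+1})$. For $c$ small, the Kullback–Leibler divergence between the two sample laws is
$$\frac n2\sin^2\theta\,\frac{(\lambda_J-\lambda_{J+1})^2}{\lambda_J\lambda_{J+1}}\le\frac12.$$
By Lemma A.2(1), the two depths are at distance at least $c(1\wedge T\theta^2/\lambda_J)^{\bar\beta}$. By isometry invariance, the sample depth has the same risk at both laws. Lemma A.1, with a single coordinate, concludes. ∎

### 3.2. Exponential decay

If $\lambda_j=e^{-\alpha j}$ with $\alpha>0$, then $TS_J\asymp e^{\alpha J}$ and $N_J\asymp J$. The original PCD can thus be estimated consistently if and only if $\log n-\alpha J\to\infty$. The depth $\mathrm{GD}^J$ still allows every $J=o(n)$.

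## 4. Conclusion and perspectives

For the Brownian spectrum, the limits $n^{1/4}$, $n^{1/2}$ and $n$ have three separate causes. The first comes from the scale of the penalty. The second comes from the product form with a non-Gaussian profile. The third comes from estimating $J$ location parameters.

We have not removed the condition $J\le\sqrt n$ from the upper bound of Theorem 2.1, nor the condition $\rho_J\le2\sqrt n$ from that of Theorem 2.2. The latter is responsible for the logarithm in Table 1. The spatial and $\mathbb L^2$ depths, also used in [1], are not affine invariant and are not covered. Finally, our bounds concern uniform estimation of the depth, and do not imply lower bounds for classification error.

## Appendix A. Proofs of Theorems 2.1, 2.2 and 2.3

We write $g(s)=(1+s^{2\beta})^{-1}$. Hats denote empirical quantities, $\bar X$ is the sample mean, and $E=\hat K-K$. Under (H1), the depth of a Gaussian law is
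$$F(x)=\phi\big(\|K^{-1/2}\Pi(x-m)\|\big)\,G_P\big(\Pi^\perp(x-m)\big).$$

The bound on $\phi'$ gives $\phi(r)\le A/(1+r)$ and
$$|r'-r|\le t(1+r)\ \Longrightarrow\ |\phi(r')-\phi(r)|\le Ct.\tag{A.1}$$
Let $Q,Q'$ be positive invertible operators, and put $t=\|Q^{-1/2}Q'Q^{-1/2}-\mathrm{Id}\|$. If $t\le\frac12$, the ratio $\|Q'^{-1/2}y\|/\|Q^{-1/2}y\|$ lies in $[1-t,1+t]$. Since $\phi$ is bounded, we obtain for every $t$
$$\sup_x\big|\phi(\|Q'^{-1/2}(x-m')\|)-\phi(\|Q^{-1/2}(x-m)\|)\big|\le C\big(t+\|Q^{-1/2}(m'-m)\|\big).\tag{A.2}$$

We also use three known facts.

**(F1)** [8] For a Gaussian sample, a bounded self-adjoint $U$ and $\Gamma=UKU$,
$$\mathbb E\|UEU\|^2\le C\big(\|\Gamma\|\operatorname{tr}\Gamma/n+(\operatorname{tr}\Gamma/n)^2\big).$$
The result in [8] is for a known mean. Centering adds at most $\|U\bar X\|^2$ to the norm, which is absorbed by the second term.

**(F2)** [9] For independent standard normal variables $g_{kj}$,
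$$\mathbb E\|(v_{kj}g_{kj})\|^2\le C\Big(\max_k\sum_jv_{kj}^2+\max_j\sum_kv_{kj}^2+\Big(\sum_{k,j}v_{kj}^4\Big)^{1/2}\Big).$$
The first moment is bounded in [9], and the moments of a Gaussian norm are equivalent.

**(F3)** If $M,M'$ are self-adjoint with orthonormal eigenbases and $h$ is Lipschitz, then $\|h(M)-h(M')\|_{\rm HS}\le\mathrm{Lip}(h)\|M-M'\|_{\rm HS}$. This follows by expanding both sides in the two eigenbases.

### A.1. Lower bounds

We use Assouad's method [12] in the following form.

**Lemma A.1.** *Let $(P_\sigma)$ be indexed by $\{\pm1\}^{\mathcal I}$, with $\mathcal I$ finite, and have depths $F_\sigma$. Suppose that changing one sign gives $n$-sample laws at Kullback–Leibler divergence at most $\frac12$. Suppose also that*
$$\|F_\sigma-F_{\sigma'}\|_\infty\ge\psi\Big(\sum_{i:\sigma_i\ne\sigma_i'}s_i\Big),$$
*where $s_i>0$ and $\psi\ge0$ is concave with $\psi(0)=0$. Then every estimator has maximal risk at least $\frac18\psi(\sum_is_i)$.*

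*Proof.* Let $F_{\hat\sigma}$ be closest to the estimator. The loss is at least $\frac12\|F_{\hat\sigma}-F_\sigma\|_\infty$. Under the uniform prior, Pinsker's inequality shows that each sign is missed with probability at least $\frac14$. Finally, $\psi(t)\ge t\psi(s)/s$ for $t\le s=\sum_is_i$. The distances between the $F_\sigma$ can be approximated on a finite set of points, so no measurability issue arises. ∎

The next lemma is the key step.

**Lemma A.2.** *Let $P,P'$ be centered Gaussian laws with depths $F,F'$. Let $V$ be a plane invariant under $\Pi$ and $\Pi'$, on which they project onto two lines at angle $\theta\in(0,\pi/6]$. Let $a\in V\cap L$ be a unit vector, and put $\varepsilon=\|F-F'\|_\infty$.*

1. *For the penalty $G^{\rm tr}$, we have $\varepsilon\ge c\,(1\wedge T\theta^2\|K^{-1/2}a\|^2)^{\bar\beta}$.*
2. *If $\phi$ is not Gaussian, there are $c,\theta_0>0$, depending only on $\phi$, such that $\varepsilon\ge c\theta$ for every penalty whenever $\theta\le\theta_0$.*

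*Proof.* The function $F$ is invariant under $\mathrm{Id}-2\Pi$, and $F'$ under $\mathrm{Id}-2\Pi'$. Hence composing $F$ with $(\mathrm{Id}-2\Pi)(\mathrm{Id}-2\Pi')$ changes it by at most $2\varepsilon$. On $V$, this product is a rotation by $2\theta$. By iteration,
$$|F(\mathrm{Rot}_{\pm2k\theta}\,x)-F(x)|\le2k\varepsilon\qquad(x\in V,\ k\ge1).\tag{A.3}$$
Let $a^\perp$ complete $a$ to an orthonormal basis of $V$.

(1) With $h=\sqrt T\|K^{-1/2}a\|\ge1$, we have $F(\sqrt T(ua+va^\perp))=\phi(h|u|)g(|v|)$. Choose $r_0$ with $\phi(r_0)\le4^{-\beta}\phi(0)/2$. For $\vartheta=2k\theta\le\pi/3$ and $r=r_0/(h\sin\vartheta)$, compare the points $(0,r)$ and $(r\sin\vartheta,r\cos\vartheta)$. Since $g(r/2)\le4^\beta g(r)$, (A.3) gives
$$2k\varepsilon\ge\phi(0)g(r)-\phi(r_0)g(r\cos\vartheta)\ge\tfrac12\phi(0)g(r)\ge c(1\wedge kh\theta)^{2\beta}.$$
If $\beta\le\frac12$ or $h\theta\ge\frac12$, take $k=1$. Otherwise take $k=\lfloor1/(2h\theta)\rfloor$. Then $\vartheta\le1$ and $kh\theta\ge\frac14$, so that $\varepsilon\ge ch\theta$.

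(2) After a dilation of $V$, the function $F$ takes the form $\phi(|u|)G(v)$, with $0\le G\le1$ and $G(0)=1$. If the claim fails, there are examples $(G_l,\theta_l,\varepsilon_l)$ with $\theta_l\to0$ and $\varepsilon_l/\theta_l\to0$.

Fix $u\ge0$ and $v>0$. Choose multiples $\vartheta_l$ of $2\theta_l$ converging to the polar angle of $(u,v)$, and set $r_l=v/\sin\vartheta_l$. Applying (A.3) at the point $(r_l,0)$ yields
$$\big|\phi(r_l|\cos\vartheta_l|)G_l(v)-\phi(r_l)\big|\le\vartheta_l\varepsilon_l/\theta_l\to0.$$
Thus $\phi(u)G_l(v)\to\phi(\sqrt{u^2+v^2})$. The case $u=0$ shows that $G_l(v)\to\phi(v)/\phi(0)$, whence
$$\phi(u)\phi(v)=\phi(0)\,\phi\big(\sqrt{u^2+v^2}\big).$$
The continuous function $t\mapsto\phi(\sqrt t)/\phi(0)$ therefore turns sums into products, and it tends to $0$. It equals $e^{-bt}$ for some $b>0$, a contradiction. ∎

**Varying the mean.** Fix $K=\sum_i\lambda_ie_i\otimes e_i$, and take $P_\sigma=N(m_\sigma,K)$ with $m_\sigma=\sum_{i\le J}\sigma_i\sqrt{\lambda_i/(4n)}\,e_i$. Neighbouring sample laws have divergence $\frac12$.

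On the line through $m_\sigma$ and $m_{\sigma'}$, every penalty equals $1$. The two depths are $\phi(|t|)$ and $\phi(|t-h|)$ there, with $h^2=\#\{i:\sigma_i\ne\sigma_i'\}/n$. Telescoping from $0$ to $r_0$ in steps of length $h$ shows that their distance is at least $c(1\wedge h)$. By Lemma A.1,
$$\mathcal R_n(G)\ge c\big(1\wedge\sqrt{J/n}\big)\quad\text{for every }G.\tag{A.4}$$

For the depth (2.1), let the sum defining $m_\sigma$ run over $i\le d$. The same argument applies with $h^2=n^{-1}\sum_{\sigma_i\ne\sigma'_i}(1\wedge\lambda_i/\lambda_J)$. Letting $d\to\infty$ completes the lower bounds of Theorem 2.3.

**Varying the subspace.** For a given penalty, the minimax risk is nonincreasing in $n$. The bounds claimed in Theorems 2.1 and 2.2 are of order one at $n=\lceil J+\lambda_JS_J\rceil$. We may therefore assume $n\ge J+\lambda_JS_J$. Put $\nu=C_0n$, where $C_0$ is a large constant.

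Consider the two choices

- (a) $p=J$ and $\mathcal I=\{J+1,\dots,d\}$;
- (b) $p=J+1$ and $\mathcal I=\{1,\dots,J\}$.

Set $s_i=(\lambda_p\wedge\lambda_i)/(\lambda_p-\lambda_i)^2$. For one of these choices, with $d$ large, $\sum_{i\in\mathcal I}s_i\ge S_J/4$. Define
$$w=1-\frac1\nu\sum_{i\in\mathcal I}\frac{\lambda_i}{\lambda_p-\lambda_i},\qquad z_\sigma=\sqrt{w\lambda_p}\,e_p+\sum_{i\in\mathcal I}\sigma_i\sqrt{\lambda_i/\nu}\,e_i,$$
$$K_\sigma=\sum_{i\ne p}\lambda_ie_i\otimes e_i+z_\sigma\otimes z_\sigma,\qquad P_\sigma=N(0,K_\sigma).$$
By (1.1), $|w-1|\le2/C_0$. Under $P_\sigma$, we can write $X=\xi_pz_\sigma+\sum_{i\ne p}\sqrt{\lambda_i}\,\xi_ie_i$ with independent standard normal $\xi_i$. Conditioning on $\xi_p$ shows that neighbouring sample laws have divergence $2n/\nu\le\frac12$.

*The laws belong to $\mathcal G_J(\lambda)$.* The choice of $w$ makes $\lambda_p$ an eigenvalue of $K_\sigma$, with unit eigenvector
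$$f_\sigma\ \propto\ e_p+\sum_{i\in\mathcal I}\sigma_it_ie_i,\qquad t_i=\frac{\sqrt{\lambda_p\lambda_i}}{\sqrt{w\nu}\,(\lambda_p-\lambda_i)}.$$
On the coordinates $\mathcal I\cup\{p\}$, the operator $K_\sigma$ is a positive rank one perturbation of a matrix with eigenvalues $(\lambda_i)_{i\in\mathcal I}$ and $0$. By interlacing, its remaining eigenvalues are at most the corresponding $\lambda_i$ in case (a), and at least them in case (b).

In case (a), $K_\sigma=UKU^*$, where $U$ sends $e_p$ to $z_\sigma/\sqrt{\lambda_p}$ and fixes the other $e_i$. In case (b), $K_\sigma=K^{1/2}UU^*K^{1/2}$, where $U$ sends $e_p$ to $K^{-1/2}z_\sigma$ instead. In both cases $\|U-\mathrm{Id}\|^2\le(w-1)^2+N_J/\nu$, which is small. Thus the eigenvalues change by a factor at most $2$, and $K_\sigma\le2K$ in case (b). This proves that $P_\sigma\in\mathcal G_J(\lambda)$.

*The depths are separated.* The principal projector of $P_\sigma$ is
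$$\sum_{j<J}e_j\otimes e_j+f_\sigma\otimes f_\sigma\ \text{ in case (a)},\qquad\sum_{j\le J+1}e_j\otimes e_j-f_\sigma\otimes f_\sigma\ \text{ in case (b)}.$$
Moreover $\sum_it_i^2\le(\rho_J+\lambda_JS_J)/(w\nu)\le6/C_0$, so the angle $\theta$ between $f_\sigma$ and $f_{\sigma'}$ is small. For $\sigma\ne\sigma'$, Lemma A.2 applies with $V=\mathrm{Span}(f_\sigma,f_{\sigma'})$. We claim that
$$\theta^2/\lambda_J\ \ge\ \theta^2\|K_\sigma^{-1/2}a\|^2\ \ge\ \frac cn\sum_{\sigma_i\ne\sigma'_i}s_i.\tag{A.5}$$
The first inequality holds because $\lambda_J(P_\sigma)\ge\lambda_J$. For the second, note that $t_i^2=(\lambda_p\vee\lambda_i)s_i/(w\nu)$.

- In case (a), $a=f_\sigma$ has eigenvalue $\lambda_J$, and $\theta\ge\|f_\sigma-f_{\sigma'}\|$.
- In case (b), $a\sin\theta=f_{\sigma'}-f_\sigma\cos\theta$. Its $i$-th coordinate has modulus at least $c|t_i|$ when $\sigma_i\ne\sigma_i'$, and $K_\sigma^{-1}\ge K^{-1}/2$ on the first $J+1$ coordinates.

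This proves (A.5). We now apply Lemma A.1, with $\psi(s)=c(1\wedge Ts/n)^{\bar\beta}$ for Theorem 2.1 and $\psi(s)=c\sqrt{\lambda_Js/n}$ for Theorem 2.2. Together with (A.4), this gives both lower bounds. ∎

### A.2. Reductions for the upper bounds

For $P\in\mathcal G_J(\lambda)$, the quantities $S_J,N_J,\rho_J$ computed from $P$ are at most their nominal values, and $T,\lambda_J$ are at most twice theirs. It therefore suffices to bound the risk at $P$ in terms of its own spectrum. We may assume $n>J$ and, by invariance, $m=0$ and $\lambda_J=1$. We write $S=S_J$.

The empirical scores are not an i.i.d. sample, so (H2) does not apply to them directly. The next lemma deals with this.

**Lemma A.3.** *Let $\hat D(x)$ be the multivariate factor of the sample depth. Under (H1) and (H2),*
$$\mathbb E\sup_x\big|\hat D(x)-\phi(\|\hat K^{-1/2}\hat\Pi(x-\bar X)\|)\big|\le C\sqrt{J/n}.$$

*Proof.* Choose the $\hat e_j$ as measurable functions of $\hat K$. Let $U$ be the $n\times J$ matrix with entries $\hat\lambda_j^{-1/2}\langle X_i-\bar X,\hat e_j\rangle$, and let $P_U$ be the empirical law of its rows. By affine invariance, the supremum equals $\sup_z|D_J(z,P_U)-\phi(\|z\|)|$.

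Let $O$ be an $n\times n$ orthogonal matrix fixing $\mathbf 1=(1,\dots,1)^\top$. Replacing $X_i$ by $\sum_lO_{il}X_l$ preserves the law of the sample, leaves $\bar X$ and $\hat K$ unchanged, and turns $U$ into $OU$. This compact group acts transitively on $\{U:U^\top U=n\,\mathrm{Id},\ U^\top\mathbf 1=0\}$, so $U$ has the unique invariant law on that set.

The same is true of a sample from $\gamma_J$ standardized by its empirical mean $\bar Z$ and covariance $\hat\Sigma$. Hence the supremum is distributed as
$$\sup_z\big|D_J(z,\gamma_{J,n})-\phi(\|\hat\Sigma^{-1/2}(z-\bar Z)\|)\big|.$$
We conclude by (H2), (A.2) and (F1). ∎

Set $Q=K\vee1$, $\hat Q=\hat K\vee1$, $\epsilon=\|Q^{-1/2}EQ^{-1/2}\|$ and $\Omega=\{\epsilon\le\frac12\}$. If $N_J\le2n$, fact (F1) gives
$$\mathbb P(\Omega^c)\le4\,\mathbb E\epsilon^2\le CN_J/n.\tag{A.6}$$
We have $K-\epsilon Q\le\hat K\le K+\epsilon Q$. Using the min-max principle for the first inequality, we get on $\Omega$
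$$|\hat\lambda_J-1|\le\epsilon,\qquad Q/2\le\hat K+1\le3Q,\qquad Q/4\le\hat Q\le3Q.\tag{A.7}$$

### A.3. Upper bounds in Theorems 2.1 and 2.2

We need a weighted bound on the empirical projector. The normalization of $E$ used in its proof follows [14].

**Lemma A.4.** *Suppose that $\rho_J\le2\sqrt n$, and let $\omega=\|Q^{-1/2}(\hat\Pi-\Pi)Q^{-1/2}\|$. There is an event $\Omega_1$ such that*
$$\mathbb P(\Omega_1^c)\le C\sqrt{(1+S)/n},\qquad\mathbb E[\omega\mathbf 1_{\Omega_1}]\le C\sqrt{S/n}.$$

*Proof.* Let $\mu=(1+\lambda_{J+1})/2$, $W=|K-\mu|$ and $\Delta=W^{-1/2}EW^{-1/2}$. Put $\delta=\|\Delta\|$, $\eta=\|\Pi^\perp\Delta\Pi\|$ and $\Omega_1=\{\delta\le\frac12\}$. Split $E=E_d+E_o$ into its diagonal and off-diagonal blocks for $L\oplus L^\perp$.

*Step 1: expansion.* On $\Omega_1$, the quadratic forms of $\hat K-\mu$ and $K+E_d-\mu$ are at least $W/2$ on $L$ and at most $-W/2$ on $L^\perp$. Their positive spectral projectors are therefore $\hat\Pi$ and $\Pi$.

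For $y\in\mathbb R$, let $R=(K-\mu-iy)^{-1}$, and define $\hat R$ and $\tilde R$ likewise from $\hat K$ and $K+E_d$. Since $\mathrm{p.v.}\int(t-iy)^{-1}dy=\pi\operatorname{sign}t$,
$$\hat\Pi-\Pi=-\frac1{2\pi}\int_{\mathbb R}\hat RE_o\tilde R\,dy.$$
We have $\|W^{1/2}RW^{1/2}\|\le1$. By a Neumann series, $W^{1/2}\hat RW^{1/2}$ and $W^{1/2}\tilde RW^{1/2}$ have norm at most $2$. Substituting $\hat R=R(\mathrm{Id}-E\hat R)$ and $\tilde R=(\mathrm{Id}-\tilde RE_d)R$ gives
$$\hat RE_o\tilde R=RE_oR+RW^{1/2}Z_yW^{1/2}R,\qquad\|Z_y\|\le\big((1+2\delta)^2-1\big)\eta\le6\delta\eta.$$
The first term contributes $B+B^*$ to $\hat\Pi-\Pi$, where $B:L\to L^\perp$ has entries $E_{kj}/(\lambda_j-\lambda_k)$. For the second, use $\int\|W^{1/2}Ru\|^2dy=\pi\|u\|^2$ and the Cauchy–Schwarz inequality. We obtain
$$\omega\le\|BK^{-1/2}\|+3\delta\eta\quad\text{on }\Omega_1.\tag{A.8}$$

*Step 2: a random matrix bound.* Let $\xi_{kj}=E_{kj}/\sqrt{\lambda_k\lambda_j}$ for $j\le J<k$. For any array with $0\le v_{kj}\le v_{kJ}\wedge v_{J+1,j}$, we claim that
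$$\mathbb E\|(v_{kj}\xi_{kj})\|^2\le\frac Cn\Big(\sum_{k>J}v_{kJ}^2+\sum_{j\le J}v_{J+1,j}^2\Big).\tag{A.9}$$
Condition on the first $J$ coordinates of the sample. The rows of $\xi$ are then independent $N(0,\hat\Sigma/n)$, where $\hat\Sigma$ is the empirical covariance of these coordinates after standardization. By adding an independent Gaussian matrix and using Jensen's inequality, we may replace $\hat\Sigma$ by $\|\hat\Sigma\|\mathrm{Id}$. Also $\mathbb E\|\hat\Sigma\|\le C$ by (F1). Then (F2) gives (A.9), because $v_{kj}^4\le v_{kJ}^2v_{J+1,j}^2$.

Taking $v_{kj}=\sqrt{\lambda_k}/(\lambda_j-\lambda_k)$ yields $\mathbb E\|BK^{-1/2}\|^2\le CS/n$.

*Step 3: the remainder.* Put $\kappa_i=\lambda_i/|\lambda_i-\mu|$. Directly from the definitions,
$$\max_i\kappa_i=\kappa_J=2+\kappa_{J+1},\qquad\kappa_{J+1}\le2(S\wedge\sqrt S),$$
$$\sum_{k>J}\kappa_k\le2S,\qquad\sum_i\kappa_i\le2\rho_J\le4\sqrt n.$$
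Fact (F1) gives $\mathbb E\delta^2\le C(1+\sqrt S)/\sqrt n$, which bounds $\mathbb P(\Omega_1^c)$. With $v_{kj}^2=\kappa_k\kappa_j$, inequality (A.9) gives
$$\mathbb E\eta^2\le\frac Cn\Big(2\sum_{k>J}\kappa_k+\kappa_{J+1}\sum_i\kappa_i\Big)\le C\,\frac{S\wedge\sqrt S}{\sqrt n}.$$
Hence $\mathbb E[\delta\eta]\le C\sqrt{S/n}$, and (A.8) concludes. ∎

**Lemma A.5.** *If nonnegative numbers satisfy $|r'-r|\le t(1+r)+t's$ and $|s'-s|\le ts+t'(1+r)$, then*
$$|\phi(r')g(s')-\phi(r)g(s)|\le C\big(t+t'^{\,2\bar\beta}\big).$$

*Proof.* We may assume $t,t'\le\frac14$. Both $\phi$ and $g$ are $2\bar\beta$-Hölder, and $s|g'(s)|$ is bounded. With (A.1), this gives
$$|\phi(r')-\phi(r)|\le Ct+C(t's)^{2\bar\beta},\qquad|g(s')-g(s)|\le Ct+C(t'(1+r))^{2\bar\beta}.$$
If $s\le1+r$, then $1+r'\ge(1+r)/2$, and we insert $\phi(r')g(s)$ between the two products. Otherwise $s'\ge s/2$, and we insert $\phi(r)g(s')$. In both cases, the increment of $\phi$ is multiplied by at most $g(s/2)$, and that of $g$ by at most $2A/(1+r)$. The result follows since $s^{2\bar\beta}g(s/2)$ is bounded and $2\bar\beta\le1$. ∎

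We can now prove both upper bounds. For Theorem 2.1, let $\tau=T$. We may assume $TS\le n$, and then $\rho_J\le2\sqrt n$ by (1.1). For Theorem 2.2, let $\tau=\lambda_J=1$ and $\beta=1$. In both cases the penalty is $g(\|v\|/\sqrt\tau)$. We work on $\Omega\cap\Omega_1$, whose complement has probability at most $C\sqrt{(J+S)/n}$.

By (A.7), $\|\hat Q^{-1/2}(\hat\Pi-\Pi)Q^{-1/2}\|\le2\omega$ and $\frac12\le\hat\lambda_J\le\frac32$. With $Y=\hat\Pi^\perp\Pi$, it follows that
$$\|\hat K^{-1/2}\hat\Pi\Pi^\perp\|\le3\omega,\qquad\|YK^{-1/2}\|\le3\omega.$$
Let $\chi=\|YK^{1/2}\|$. From $\lambda_1\le T$, and from the identity $YK^{1/2}=\hat KYK^{-1/2}-\hat\Pi^\perp E\Pi K^{-1/2}$, we get respectively
$$\chi\le3T\omega,\qquad\chi\le C(\omega+\epsilon).\tag{A.10}$$
As the two projectors have the same finite rank, $\|\hat\Pi\Pi^\perp\|=\|Y\|\le\chi$.

Next, the map $\Theta=\hat K^{-1/2}\hat\Pi K^{1/2}\Pi$ acts between the $J$-dimensional spaces $L$ and $\hat L$. Writing $K\Pi=\hat K-E-K\Pi^\perp$ shows that $\|\Theta\Theta^*-\mathrm{Id}_{\hat L}\|\le C\epsilon+9\omega^2$. Its singular values are therefore within $C(\epsilon+\omega)$ of $1$. For any $x$, with $r=\|K^{-1/2}\Pi x\|$ and $v=\Pi^\perp x$, we conclude that
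$$\big|\|\hat K^{-1/2}\hat\Pi x\|-r\big|\le C(\epsilon+\omega)r+3\omega\|v\|,\qquad\big|\|\hat\Pi^\perp x\|-\|v\|\big|\le\chi(\|v\|+r).$$

By Lemma A.3, it remains to compare the true depth with
$$\phi\big(\|\hat K^{-1/2}\hat\Pi(x-\bar X)\|\big)\,g\big(\|\hat\Pi^\perp(x-\bar X)\|/\sqrt{\hat\tau}\big).$$
We apply Lemma A.5 three times.

1. Replacing $\hat\tau$ by $\tau$ costs at most $C|\hat\tau/\tau-1|$. Here $\mathbb E|\hat T/T-1|\le C/\sqrt n$ and $|\hat\lambda_J-1|\le\epsilon$.
2. To replace $(\hat K,\hat\Pi)$ by $(K,\Pi)$, take $t=C(\epsilon+\omega)$ and $t'=3\sqrt\tau\,\omega+\chi/\sqrt\tau$. By (A.10), $t'\le6\sqrt T\omega$ for Theorem 2.1, and $t'\le C(\epsilon+\omega)$ for Theorem 2.2.
3. To replace $\bar X$ by $0$, take $t=\|K^{-1/2}\Pi\bar X\|$ and $t'=\|\Pi^\perp\bar X\|/\sqrt\tau$. Their second moments are at most $J/n$ and $S/n$.

By (A.6), Lemma A.4 and Jensen's inequality, the risk is at most
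$$C\big(\sqrt{(J+S)/n}+(\tau S/n)^{\bar\beta}\big).$$
This is the required bound in both cases. ∎

### A.4. Upper bound in Theorem 2.3

We may assume that $N_J/n$ is small enough for $\mathbb P(\Omega)\ge\frac12$. On $\Omega$, the operator $\hat K\vee\hat\lambda_J$ lies between $(1-\epsilon)\hat Q$ and $(1+\epsilon)\hat Q$. Also $\mathbb E\|Q^{-1/2}\bar X\|^2=N_J/n$. In view of Lemma A.3, (2.1), (A.2) and (A.6), it suffices to prove
$$\mathbb E[\zeta\mid\Omega]\le C\sqrt{N_J/n},\qquad\text{where }\zeta=\|Q^{-1/2}(\hat Q-Q)Q^{-1/2}\|.\tag{A.11}$$
Let $\Pi_0$ be the projector onto the span of the $e_i$ with $\lambda_i>\frac12$. Its rank $d$ is at most $2N_J$.

*Step 1: small eigenvalues.* Let $\hat\Pi_1=\mathbf 1_{[1,\infty)}(\hat K)$ and $Y=\hat\Pi_1\Pi_0^\perp$. Then $\hat QY=YK+\hat\Pi_1E\Pi_0^\perp$. Multiplying by $\hat Q^{-1/2}$ and using (A.7), we get
$$\|\hat Q^{1/2}Y\|\le\tfrac12\|\hat Q^{1/2}Y\|+2\epsilon.$$
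Since $(\hat Q-Q)\Pi_0^\perp=(\hat Q-1)Y$, this gives $\|Q^{-1/2}(\hat Q-Q)\Pi_0^\perp\|\le4\sqrt3\,\epsilon$.

Put $M=\hat K\wedge1$. The identity $t\vee1=t+1-t\wedge1$ shows that $\hat Q-Q=E-(M-K\wedge1)$. Hence, on $\Omega$,
$$\zeta\le C\epsilon+\|\Pi_0(M-K\wedge1)\Pi_0\|.\tag{A.12}$$

*Step 2: fluctuations.* We have $t\wedge1=h((1+t)^{-1})$, where $h(y)=1\wedge(1/y-1)$ is $4$-Lipschitz on $(0,1]$. For two samples in $\Omega$, fact (F3), the resolvent identity and (A.7) give
$$\|M-M'\|_{\rm HS}\le8\|Q^{-1/2}(\hat K-\hat K')Q^{-1/2}\|_{\rm HS}.$$
Write $Q^{-1/2}\hat KQ^{-1/2}=ZZ^*$, where $Z:\mathbb R^n\to H$ has columns $n^{-1/2}Q^{-1/2}(X_i-\bar X)$. On $\Omega$ we have $\|Z\|\le\sqrt3$. Thus, on $\Omega$, $M$ is a $C/\sqrt n$-Lipschitz function of $(Q^{-1/2}X_i)_{i\le n}$, a Gaussian vector with covariance at most $\mathrm{Id}$.

For a unit vector $u$, extend $\langle u,Mu\rangle$ outside $\Omega$ with the same Lipschitz constant, and apply Gaussian concentration [13]. Let $\bar M=\mathbb E[M\mid\Omega]$. Since $\mathbb P(\Omega)\ge\frac12$, we obtain
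$$\mathbb P\big(|\langle u,(M-\bar M)u\rangle|>t\ \big|\ \Omega\big)\le Ce^{-cnt^2}.$$
The unit sphere of the range of $\Pi_0$ has a $\frac14$-net with at most $9^d$ points. A union bound gives
$$\mathbb E\big[\|\Pi_0(M-\bar M)\Pi_0\|\ \big|\ \Omega\big]\le C\sqrt{d/n}.$$

*Step 3: bias.* Changing the sign of the $i$-th coordinate in all observations preserves both the law of the sample and the event $\Omega$. Hence $\bar M$ is diagonal in the basis $(e_i)$. By the spectral theorem, the resolvent identity and (A.7), on $\Omega$,
$$|\langle e_i,Me_i\rangle-\lambda_i\wedge1|\le4\big\|\big((1+\hat K)^{-1}-(1+\lambda_i)^{-1}\big)e_i\big\|\le C\epsilon.$$
It follows that $\|\bar M-K\wedge1\|\le C\,\mathbb E[\epsilon\mid\Omega]\le C\sqrt{N_J/n}$.

Inserting Steps 2 and 3 into (A.12) proves (A.11). ∎

## Appendix B. Profiles of some multivariate depths

The four depths below are affine invariant, and (H1) is read off their profiles. We verify (H2).

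- *Mahalanobis depth and $D^{\exp}$.* The profiles are $(1+r^2)^{-1}$ and $e^{-r^2/2}$. Assumption (H2) follows from (A.2) and (F1).

- *Halfspace depth.* The profile is $1-\Phi(r)$, where $\Phi$ is the standard normal distribution function. The uniform error is at most $V_n=\sup|\gamma_{J,n}-\gamma_J|$, the supremum being over halfspaces. Halfspaces have Vapnik–Chervonenkis dimension $J+1$, so $\mathbb EV_n\le C\sqrt{J/n}$ [13].

- *Projection depth, with the median and the median absolute deviation.* The profile is $(1+r/q)^{-1}$, with $q=\Phi^{-1}(3/4)$. When $V_n$ is below a small absolute constant, the empirical median and median absolute deviation are within $CV_n$ of $0$ and $q$ in every direction. The empirical outlyingness of $z$ is then within $CV_n(1+\|z\|)$ of $\|z\|/q$. By (A.1), the uniform error is at most $CV_n$, and this bound is trivial for larger $V_n$.
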